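# On the R-Linear Convergence of the Nonmonotone Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai proved that the nonmonotone line search of Grippo, Lampariello, and Lucidi converges R-linearly on smooth, uniformly convex functions, provided that the directions give sufficient descent and are bounded by a multiple of the gradient norm, and that the trial steplengths lie in a fixed positive interval. This paper gives a short, self-contained proof of that theorem. The proof uses only the two inequalities needed for the monotone Armijo search. They bound the new error in the function value by a multiple of the decrease term in the line search condition, and the theorem follows by one substitution and one induction. The rate is explicit. A one-dimensional example shows that its dependence on the memory length cannot be improved in general.

**Key Words.** Unconstrained optimization, nonmonotone line search, uniform convexity, R-linear convergence.

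## 1. Introduction

The nonmonotone line search of Ref. 1 compares a trial function value with the largest of several recent values. Its R-linear convergence for uniformly convex functions is the main theorem of Dai (Ref. 2, Theorem 3.1). Our aim is to show that this theorem needs hardly more work than its monotone counterpart.

Let $f$ be continuously differentiable. To solve

$$\min f(x),\qquad x\in R^n, \tag{1}$$

one starts from a point $x_1$ and sets

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

stopping if $g_k=\nabla f(x_k)$ vanishes. Fix $0<\lambda_1\le\lambda_2$, $\sigma,\delta\in(0,1)$, and an integer $M\ge1$. Given a trial steplength $\bar\alpha_k\in[\lambda_1,\lambda_2]$, the line search takes

$$\alpha_k=\bar\alpha_k\sigma^{h_k}, \tag{3}$$

where $h_k$ is the least nonnegative integer for which

$$f(x_k+\alpha_kd_k)\le\max_{0\le j\le m(k)}f(x_{k-j})+\delta\alpha_kg_k^Td_k. \tag{4}$$

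Here, $m(k)$ is any integer with $0\le m(k)\le\min\{k-1,M-1\}$. The further restriction $m(k)\le m(k-1)+1$ of Refs. 1–2 will not be needed.

The hypotheses are those of Ref. 2. There are positive constants $c_1,c_2,\eta_1,\eta_2$ such that

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|,\qquad\text{for all }k, \tag{5}$$

$$\eta_1\|y-z\|^2\le(y-z)^T[\nabla f(y)-\nabla f(z)]\le\eta_2\|y-z\|^2,\qquad\text{for all }y,z. \tag{6}$$

With $x^*$ denoting the minimizer of $f$, Dai's theorem asserts that

$$f(x_k)-f(x^*)\le c_4c_5^k\,[f(x_1)-f(x^*)] \tag{7}$$

for some $c_4>0$ and $c_5\in(0,1)$.

The proof in Ref. 2 estimates the decrease of the maxima over blocks of $M$ iterations and bounds the growth of the gradient across several blocks. It then builds a Q-linearly convergent subsequence by a rule with two cases, and fills in the remaining indices. Shorter arguments have since been given for related methods. Zhang and Hager (Ref. 3) replace the maximum in (4) by an average. They bound $\|g_{k+1}\|$ by a multiple of $\|g_k\|$ and treat large and small gradients separately. Hager, Phan, and Zhang (Ref. 4, Theorem 4.1) keep the maximum and consider proximal gradient steps. They prove that the block maxima of the error contract, treating large and small steps separately. Analyses based on the Kurdyka–Łojasiewicz inequality (Refs. 5–7) bound a subgradient at the new point in terms of the step, and apply that inequality at the iterates where the maxima are attained. See also Proposition 3.13 of Ref. 8.

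Our proof shares two ideas with these works. Contraction relative to the reference value is the aim of Refs. 3–4, and comparing the error at a maximizing iterate with the preceding decrease term underlies Refs. 5–7. The simplification is that this comparison is available at every iterate, directly from the inequality that shows that the backtracking terminates. Hence no blocks, maximizing indices, or threshold cases are needed, and $g_{k+1}$ is never estimated.

Section 2 contains the whole proof. Section 3 examines the sharpness of the rate, and Section 4 compares the proof with the earlier ones.

## 2. R-Linear Convergence for Uniformly Convex Functions

We recall two standard consequences of (6). For $t\in[0,1]$, the number $[\nabla f(x+tu)-\nabla f(x)]^Tu$ lies between $\eta_1t\|u\|^2$ and $\eta_2t\|u\|^2$. Integration over $t$ gives

$$(\eta_1/2)\|u\|^2\le f(x+u)-f(x)-\nabla f(x)^Tu\le(\eta_2/2)\|u\|^2. \tag{8}$$

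By the left inequality, $f$ has a unique minimizer $x^*$. Taking $u=x^*-x$ in it, we get the inequality of Polyak (Ref. 9),

$$f(x)-f(x^*)\le\|\nabla f(x)\|\,\|u\|-(\eta_1/2)\|u\|^2\le\|\nabla f(x)\|^2/(2\eta_1). \tag{9}$$

The rate is expressed through the following positive constants, none of which depends on $M$:

$$A=\frac1{2\eta_1c_1},\qquad B=\frac{\eta_2c_2^2}{2c_1},\qquad a=\min\Big\{\lambda_1,\frac{\sigma(1-\delta)}B\Big\},\qquad C=\frac Aa+B\lambda_2. \tag{10}$$

**Theorem 2.1.** Let $f$ satisfy (6), and let $\{x_k\}$ be generated by (2)–(4) with directions satisfying (5). Put $\theta=C/(C+\delta)\in(0,1)$. Then every iterate satisfies

$$f(x_k)-f(x^*)\le\theta^{(k-1)/M}[f(x_1)-f(x^*)]. \tag{11}$$

In particular, (7) holds with $c_4=\theta^{-1/M}$ and $c_5=\theta^{1/M}$.

**Proof.** Write

$$e_k=f(x_k)-f(x^*),\qquad E_k=\max_{0\le j\le m(k)}e_{k-j},\qquad p_k=-g_k^Td_k.$$

By (5), we have $\|g_k\|^2\le p_k/c_1$ and $\|d_k\|^2\le c_2^2p_k/c_1$. So (9) and (8) give

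$$e_k\le Ap_k, \tag{12}$$

$$f(x_k+\alpha d_k)\le f(x_k)-(1-B\alpha)\,\alpha p_k,\qquad\text{for all }\alpha>0. \tag{13}$$

By (13), every steplength $\alpha\le(1-\delta)/B$ passes the test (4). Thus the search terminates, and any rejected steplength exceeds $(1-\delta)/B$. It follows from (3) that $a\le\alpha_k\le\lambda_2$.

Now use (13) at the accepted steplength, whatever the sign of $1-B\alpha_k$. Together with (12), it yields

$$e_{k+1}\le(A/\alpha_k-1+B\alpha_k)\,\alpha_kp_k\le C\alpha_kp_k. \tag{14}$$

Substituting this in (4), we obtain

$$e_{k+1}\le E_k-\delta\alpha_kp_k\le E_k-(\delta/C)\,e_{k+1},$$

that is,

$$e_{k+1}\le\theta E_k. \tag{15}$$

Relation (11) is trivial for $k=1$. Suppose that it holds up to $k$. Every index occurring in $E_k$ is at least $k-M+1$, so $E_k\le\theta^{(k-M)/M}e_1$. Then (15) gives $e_{k+1}\le\theta^{k/M}e_1$, which completes the induction. □

The iterates also converge R-linearly, since (8) at $x=x^*$ gives $\|x_k-x^*\|^2\le2e_k/\eta_1$.

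Reference 2 treats $x_1$ as the initial point but writes $m(0)=0$. If the iteration is started from a point $x_0$ instead, (11) reads $e_k\le\theta^{k/M}e_0$. This again gives (7), because either $e_1>0$ or the method stops at $x_1$.

## 3. Sharpness of the Rate

The constant $C$ entered the proof only through the second inequality of (14). Therefore, Theorem 2.1 remains true if $C$ is replaced by any positive upper bound on $[a,\lambda_2]$ for

$$\psi(\alpha)=A/\alpha-1+B\alpha.$$

We show that, with the least such bound, (11) can hold with equality. Take

$$f(x)=x^2/2,\quad x\in R^1,\qquad d_k=-g_k,\qquad\lambda_1=\sigma=1/2,\qquad\lambda_2=\lambda\ge3,\qquad0<\delta\le1/2. \tag{16}$$

With $\eta_1=\eta_2=c_1=c_2=1$, we have $A=B=a=1/2$ and $\psi(\alpha)=(\alpha-1)^2/(2\alpha)$. This function is convex, and $\psi(1/2)=1/4<\psi(\lambda)$. Its maximum on $[1/2,\lambda]$ is therefore $\psi(\lambda)$, and (11) holds with $\theta$ replaced by

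$$\theta_*=\frac{(\lambda-1)^2}{(\lambda-1)^2+2\delta\lambda}.$$

**Proposition 3.1.** Assume (16), and let $M\ge2$, $m(k)=\min\{k-1,M-1\}$, and $x_1\ne0$. Then there are trial steplengths in $[\lambda_1,\lambda_2]$ for which

$$f(x_{1+Ml})=\theta_*^{\,l}f(x_1),\qquad\text{for all }l\ge0. \tag{17}$$

**Proof.** Put $\varepsilon=[(\lambda-1)^2+2\delta\lambda]^{-1/2}<1/2$, and repeat the cycle of $M$ trial steplengths

$$1-\varepsilon,\quad\underbrace{2,\ \ldots,\ 2}_{M-2},\quad\lambda.$$

Suppose that a cycle begins at a point of modulus $r$. If its steps are accepted, the successive moduli are $\varepsilon r,\ldots,\varepsilon r,(\lambda-1)\varepsilon r$. The first point of the cycle takes part in the maximum in (4) at all $M$ steps. Hence a steplength $\alpha$ is accepted at $x_k$ whenever

$$[(1-\alpha)^2+2\delta\alpha]\,x_k^2\le r^2.$$

For the three kinds of steps, this condition becomes

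$$\varepsilon^2+2\delta(1-\varepsilon)\le1,\qquad(1+4\delta)\varepsilon^2\le1,\qquad[(\lambda-1)^2+2\delta\lambda]\varepsilon^2\le1.$$

The first two inequalities hold because $\delta\le1/2$ and $\varepsilon<1/2$, and the third is an equality. So every trial steplength is accepted, and each cycle multiplies $f$ by $(\lambda-1)^2\varepsilon^2=\theta_*$. □

Since $\theta_*$ does not depend on $M$, the factor $1/M$ in the exponent of (11) is unavoidable in general. The same conclusion holds for the open interval of trial steplengths used in Ref. 2, as one sees by running the example with any $\lambda_2>\lambda$.

## 4. Discussion and Conclusions

Relations (12)–(13) and the lower bound on the steplength are the usual ingredients of the monotone analysis, which goes back to Refs. 9–10. We have shown that the nonmonotone case requires in addition only (14), its substitution in (4), and an induction on $k$. Table 1 lists the devices of the earlier proofs that are thereby avoided. Recall that Ref. 3 concerns an averaged reference value, Ref. 4 concerns proximal gradient steps, and Refs. 5–7 treat much wider classes of functions.

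**Table 1.** Devices used in proofs of linear convergence.

| Device | Ref. 2 | Ref. 3 | Ref. 4 | Refs. 5–7 | Section 2 |
|---|---|---|---|---|---|
| Bound on the (sub)gradient at the new point | yes | yes | no | yes | no |
| Decrease of the reference values or block maxima | yes | yes | yes | yes | no |
| Indices at which the maxima are attained | yes | no | yes | yes | no |
| Cases for large and small gradients or steps | yes | yes | yes | no | no |

The shorter proof also improves the constants of Ref. 2. There, the bound on the growth of the gradient is raised to the power $8M$, so the resulting value of $1-c_5$ is exponentially small in $M$. Here, $\log(1/\theta)\ge\delta/(C+\delta)$, and the error is reduced by a factor $\tau\in(0,1)$ within

$$\lceil M(1+C/\delta)\log(1/\tau)\rceil$$

iterations. For example, let $d_k=-g_k$ and $[\lambda_1,\lambda_2]=[1/\eta_2,1/\eta_1]$. By (6), this interval contains the steplength $\|x_k-x_{k-1}\|^2/[(g_k-g_{k-1})^T(x_k-x_{k-1})]$ of Barzilai and Borwein (Ref. 11). For fixed $\sigma$ and $\delta$, the bound is then of order $M(\eta_2/\eta_1)\log(1/\tau)$.

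Finally, convexity served only to provide $x^*$ and (9). Thus (11) holds also for any continuously differentiable, possibly nonconvex, function that has a global minimizer $x^*$ and satisfies both the right inequality of (8) and $f(x)-f(x^*)\le\|\nabla f(x)\|^2/(2\eta_1)$ everywhere.

## References

1. GRIPPO, L., LAMPARIELLO, F., and LUCIDI, S., *A Nonmonotone Line Search Technique for Newton's Method*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 707–716, 1986.
2. DAI, Y. H., *On the Nonmonotone Line Search*, Journal of Optimization Theory and Applications, Vol. 112, pp. 315–330, 2002.
3. ZHANG, H., and HAGER, W. W., *A Nonmonotone Line Search Technique and Its Application to Unconstrained Optimization*, SIAM Journal on Optimization, Vol. 14, pp. 1043–1056, 2004.
4. HAGER, W. W., PHAN, D. T., and ZHANG, H., *Gradient-Based Methods for Sparse Recovery*, SIAM Journal on Imaging Sciences, Vol. 4, pp. 146–165, 2011 (numbering as in arXiv:0912.1660).
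5. QIAN, Y., and PAN, S., *Convergence of a Class of Nonmonotone Descent Methods for KL Optimization Problems*, arXiv:2201.00639, 2022.
6. QIAN, Y., TAO, T., PAN, S., and QI, H., *GLL-Type Nonmonotone Descent Methods Revisited under Kurdyka–Łojasiewicz Property*, arXiv:2504.11385, 2025.
7. LIU, P., MORDUKHOVICH, B., and SHEN, H., *Convergence Analysis for a Class of Nonmonotone Descent Methods in Nonconvex Optimization*, arXiv:2612.26320, 2026.
8. NGUYEN, L. T., EBERHARD, A., YU, X., and LI, C., *Fast Gradient Algorithm with Dry-Like Friction and Nonmonotone Line Search for Nonconvex Optimization Problems*, arXiv:2608.05653, 2026.
9. POLYAK, B. T., *Gradient Methods for the Minimisation of Functionals*, USSR Computational Mathematics and Mathematical Physics, Vol. 3, pp. 864–878, 1963.
10. ARMIJO, L., *Minimization of Functions Having Lipschitz Continuous First Partial Derivatives*, Pacific Journal of Mathematics, Vol. 16, pp. 1–3, 1966.
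11. BARZILAI, J., and BORWEIN, J. M., *Two-Point Step Size Gradient Methods*, IMA Journal of Numerical Analysis, Vol. 8, pp. 141–148, 1988.
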